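# Optimal Decentralized Learning over Markovian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized learning relies on averaging over a network. This takes $\sqrt\chi$ rounds on a fixed graph with condition number $\chi$, and $\chi$ rounds when an adversary changes the graph. We determine its cost when the graph follows a Markov chain with mixing time $\tau$ and the gossip matrices lie within distance $\rho$ of their mean. The best known bound is $\tau(\sqrt\chi+\rho^2\chi^2)$, up to logarithms, with no matching lower bound. We show that the answer is (i) $\sqrt\chi+\tau\rho\chi$ when $\rho\chi>1$, and (ii) $\sqrt\chi$, for every mixing time, when $\rho\chi<1$. For smooth strongly convex losses with condition number $\kappa$, the optimal number of communication rounds is this quantity times $\sqrt\kappa\log(1/\varepsilon)$. The main upper bound is attained by an undamped second-order recursion with periodic restarts. Its analysis measures energy through a resolvent of the mean graph, a norm in which random changes of topology are weak.

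## I. Introduction

Many learning problems ask for the minimizer of an average of losses that are held by different machines. In the absence of a server, each machine communicates only with its neighbors, and the cost of learning depends on the graph. On a fixed graph, smooth strongly convex problems require $\Theta(\sqrt{\kappa\chi}\log(1/\varepsilon))$ rounds [1], [2]. If the graph may change arbitrarily, the factor $\sqrt\chi$ becomes $\chi$ [3].

Real networks lie between these extremes, which raises the question of when the accelerated rate survives [4]. Limiting the number of edge changes does not help, since two adversarial changes per round already destroy it [5]. It does survive when the gossip matrix drifts slowly enough, or stays fixed long enough between detected changes [6].

For random changes, Metelev et al. [5] introduced the Markovian model studied here. Building on [7], they gave an averaging method that needs $\tilde O(\tau(\sqrt\chi+\rho^2\chi^2))$ rounds per constant reduction of the error, and a learning method whose cost is this number times $\sqrt\kappa\log^2(1/\varepsilon)$. Whether either term is necessary was left open. The first looks natural, because for general Markovian gradient noise the time scale of the chain must multiply the square root of the condition number [7], [8]. For independent graphs, the rate of accelerated stochastic least squares and randomized gossip [9], [10] translates to $\sqrt\chi+\sqrt\rho\,\chi$ when $\rho\le1$.

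We show that none of these rates is optimal. Define

$$
N=\begin{cases}\sqrt\chi, & \rho\chi<1,\\ \sqrt\chi+\tau\rho\chi, & \rho\chi\ge1.\end{cases}\tag{1}
$$

The paper makes two contributions.

*(i) Accelerated averaging (Section III).* We reduce the disagreement by a constant factor in $O(N)$ rounds, with no logarithmic loss and no dependence on the number of nodes. In particular, the fixed-graph rate persists up to $\tau\rho\approx\chi^{-1/2}$. For $\tau=1$ and $\rho=\chi^{-1/2}$, the two earlier rates are $\chi$ and $\chi^{3/4}$, whereas $N\approx\chi^{1/2}$.

*(ii) Optimal learning (Sections IV and V).* As $\varepsilon\to0$, we prove that $\Theta(\sqrt\kappa\,N\log(1/\varepsilon))$ rounds are necessary and sufficient for first-order methods. The upper bound uses $O(\sqrt\kappa\log(1/\varepsilon))$ gradients per node. The lower bound holds even when every graph is connected.

The constants in these statements are absolute outside the window $1/2<\rho\chi<3/2$. Inside it, they depend only on $|\rho\chi-1|$. We claim no matching lower bound at the single value $\rho\chi=1$.

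**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the semidefinite order. For a signal $x$ on the nodes, $\tilde x$ is its *disagreement*, obtained by subtracting the network average from every entry.

## II. Preliminaries

Consider $m$ nodes and a time-homogeneous Markov chain $s_1,s_2,\dots$ with kernel $P$ and invariant law $\pi$. In round $t$, the state $s_t$ determines an undirected graph and a gossip matrix $W_t=W(s_t)$. This matrix is symmetric and positive semidefinite, satisfies $W_t\mathbf 1=0$, and has off-diagonal entries supported on the edges. Multiplying by it takes one round.

**Markovian networks.** Let $\bar W=\mathbb E_\pi W$. Following [5], and fixing the scale of the weights, we assume for some $\chi>1$, $\rho\ge0$ and integer $\tau\ge1$ that:

- (A1) The eigenvalues of $\bar W$ on $\mathbf 1^\perp$ lie in $[1/\chi,1]$.
- (A2) $\|W(s)-\bar W\|\le\rho$ for every state $s$.
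- (A3) $d_{\rm TV}(P^\tau(s,\cdot),P^\tau(s',\cdot))\le1/4$ for all $s,s'$.

The nodes know $\chi$, $\rho$ and $\tau$, but neither $\bar W$ nor $P$. Our upper bounds allow disconnected graphs and any initial state.

By (A3), the variation measure $|P^k(s,\cdot)-\pi|$ has total mass at most $\alpha_k=2\cdot4^{-\lfloor k/\tau\rfloor}$. Grouping the indices $k\ge0$ into blocks of length $\tau$ gives

$$
\sum_k\alpha_k\le3\tau,\qquad \sum_k\sqrt{2\alpha_k}=4\tau,\qquad \sum_kk\alpha_k\le4\tau^2,\qquad \alpha_k(1+k/\tau)^2\le8.\tag{2}
$$

**Averaging.** A *$\theta$-averager* is a distributed procedure $\mathcal M$ that preserves the network average and, from every initial state of the chain, satisfies

$$
\mathbb E\|\widetilde{\mathcal Mx}\|^2\le\theta^2\|\tilde x\|^2 .
$$

By the Markov property, this inequality holds conditionally on the past at each successive call. Vector-valued signals are averaged coordinatewise.

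**Decentralized learning.** Node $i$ holds a $1$-smooth and $(1/\kappa)$-strongly convex loss $f_i$ on $\mathbb R^d$ or $\ell_2$. The goal is to approximate the minimizer $x^*$ of $f=\frac1m\sum_if_i$ to mean squared error $\varepsilon$.

For lower bounds we use the first-order model of [1], [3], [5]. The memory of a node is a linear space, initially $\{0\}$. Between rounds, the node may add any number of gradients of $f_i$, or of its conjugate, at points of its memory. In a round, it receives the memories of its neighbors. Its output must lie in its memory.

## III. Accelerated Averaging

### A. An undamped recursion

Given an input $x$, set $u_0=0$ and $u_1=x$, and run

$$
u_{t+1}=2u_t-u_{t-1}-\eta W_tu_t,\qquad t=1,\dots,n-1.\tag{3}
$$

The output is $\mathcal Mx=u_n/n$. Each node stores two values and sends one per round. Higher accuracy is obtained by restarting from the output.

On a fixed graph, (3) generates Chebyshev polynomials of the second kind, as in polynomial gossip methods [11]. The average of $u_t$ grows linearly in $t$, while the disagreement only oscillates. We show that Markovian changes feed this oscillation slowly.

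**Theorem 1.** *Let $\rho\chi\ge1$ and $\theta\in(0,1]$. Set*

$$
\gamma=\frac{\theta}{10^4N},\qquad \eta=\chi\gamma^2,\qquad n=\Big\lceil\frac4{\theta\gamma}\Big\rceil .
$$

*Then (3) is a $\theta$-averager that uses $O(N/\theta^2)$ rounds.*

The proof occupies the next two subsections. We have not optimized the constants.

### B. Resolvent coordinates

Since $\mathbf 1^\top W_t=0$, the average of $u_t$ is $t$ times that of $x$. The disagreement also obeys (3). We may therefore assume $x\perp\mathbf 1$ and restrict all matrices to $\mathbf 1^\perp$. Put

$$
A=\eta\bar W,\qquad E(s)=\eta(W(s)-\bar W),\qquad \delta=\eta\rho,\qquad \xi=\tau\delta/\gamma .
$$

The choice of parameters gives

$$
\gamma^2I\preceq A\preceq I,\qquad \|E(s)\|\le\delta,\qquad \delta\ge\gamma^2,\qquad \tau\sqrt\delta\le\xi\le\theta/10^4.\tag{4}
$$

Define the commuting matrices

$$
R=(A+\delta I)^{-1},\qquad \Theta=\arccos(I-A/2),\qquad U=e^{\mathrm i\Theta}.
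$$

We use two devices from rational graph filtering [12], here only for analysis: the reduction of a higher-order recursion to complex first-order form, and the Tikhonov low-pass filter $\delta R$.

Regard complex vectors as a real inner product space, with $\langle z,z'\rangle=\operatorname{Re}z^*z'$. Then $U$ is orthogonal. Introduce the state

$$
z_t=R^{1/2}(Uu_t-u_{t-1})
$$

and the real-linear maps

$$
Cz=R^{-1/2}(\sin\Theta)^{-1}\operatorname{Im}z,\qquad F=\delta RC,\qquad B(s)=-R^{1/2}E(s)C.
$$

Thus $u_t=Cz_t$, and $Fz_t$ is the low-frequency part of $u_t$. Since $U+U^{-1}=2I-A$, recursion (3) becomes

$$
z_{t+1}=U\big(z_t+B(s_t)z_t\big).\tag{5}
$$

The vector $B(s)z$ is real, so $FB(s)=0$.

**Lemma 1.** *For every $k\ge0$:*

*(a) $\|F\|\le\|C\|\le2\sqrt\delta/\gamma$.*

*(b) $\|A^{1/2}F\|^2\le2\delta$ and $\|F(U-I)\|^2\le2\delta$.*

*(c) $\|CU^k-F\|\le\sqrt2\,(1+k/\tau)$.*

*(d) $\|CU^kR^{1/2}w\|\le k\|w\|$ for every real vector $w$.*

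*Proof.* Work in a real eigenbasis of $A$. At an eigenvalue $\lambda$ we have $\sin^2\Theta=\lambda(1-\lambda/4)\ge\lambda/2$ and $|U-1|^2=\lambda$. The squared gain of $C$ is therefore at most $2(\lambda+\delta)/\lambda\le4\delta/\gamma^2$. Since $\|\delta R\|\le1$, this proves (a). Both maps in (b) have squared gain at most $2\delta^2/(\lambda+\delta)\le2\delta$.

Next, $C-F=ARC$ has squared gain at most $2\lambda/(\lambda+\delta)\le2$. Part (c) follows from $\sqrt\delta\le1/\tau$ and

$$
CU^k-F=(C-F)U^k+F(U-I)\sum_{j<k}U^j .
$$

Finally, $CU^kR^{1/2}w=\sin(k\Theta)(\sin\Theta)^{-1}w$, which gives (d). ∎

We also need the conditional means of future perturbations. Let

$$
E_k(s)=\mathbb E[E(s_{t+k})\mid s_t=s],\qquad B_k=-R^{1/2}E_kC .
$$

As $\mathbb E_\pi E=0$, we have $\|E_k\|\le\min\{1,\alpha_k\}\,\delta$. Together with $\|R^{1/2}\|\le\delta^{-1/2}$, Lemma 1(a) and (d) yield

$$
\|B\|\le\frac{2\delta}\gamma,\qquad \|B_k\|\le\frac{2\alpha_k\delta}\gamma,\qquad \|B_kU^kB\|\le\frac{2k\alpha_k\delta^2}\gamma.\tag{6}
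$$

The next lemma is where the positivity of the gossip matrices enters. It bounds a quantity that is quadratic in the perturbation by a small term plus a term that is *linear* in the perturbation, and hence has stationary mean zero.

**Lemma 2.** *For every state $s$, vector $z$ and $k\ge0$, with $y=Fz$,*

$$
\|B_k(s)U^kz\|^2\le\alpha_k\psi_k,\qquad\text{where}\quad \psi_k=4y^\top E_k(s)y+64\delta\|z\|^2 .
$$

*Proof.* If $0\preceq X\preceq R^{-1}$, then $XRX\preceq X$, because $R^{1/2}XR^{1/2}$ has its spectrum in $[0,1]$. This applies to $X=A$ and to $X=A+E(s)=\eta W(s)$. Writing $E$ as the difference of these two matrices gives, in every state,

$$
\|R^{1/2}Ey\|^2\le y^\top(2E+4A)y.\tag{7}
$$

Let $\nu=P^k(s,\cdot)-\pi$. Then $E_k(s)=\int E\,d\nu$ and $|\nu|\le P^k(s,\cdot)+\pi$. The Cauchy–Schwarz inequality, (7) and Lemma 1(b) give

$$
\|R^{1/2}E_ky\|^2\le\alpha_k\!\int\!\|R^{1/2}Ey\|^2\,d|\nu|\le\alpha_k\,y^\top(2E_k+8A)y\le\alpha_k\big(2y^\top E_ky+16\delta\|z\|^2\big).
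$$

By Lemma 1(c) and (2),

$$
\|R^{1/2}E_k(CU^k-F)z\|^2\le2\alpha_k^2\delta(1+k/\tau)^2\|z\|^2\le16\alpha_k\delta\|z\|^2 .
$$

The two vectors just bounded add up to $-B_kU^kz$. Its squared norm is at most twice the sum of the two bounds. ∎

**Remark 1.** Inequality (7) is a matrix relative of the Bhatia–Davis variance bound [13], and the weight $R$ matters. Take $A=\operatorname{diag}(1,\delta^2)$, and let $E$ have zero diagonal and off-diagonal entry $\pm\delta$ with a random sign. Then $A+E\succeq0$, but the unweighted inequality $\mathbb E[E^2]\preceq c\,\delta A$ forces $c\ge1/\delta$.

### C. Growth of the energy

We remove the correlation between $z_t$ and $s_t$ by the perturbed Lyapunov function method [14]. Two corrections are needed. The first follows the rotation $U$, because high graph frequencies may oscillate many times within one mixing time. The second involves only the slowly moving signal $Fz_t$.

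**Lemma 3.** *From every initial state, $\mathbb E\|z_n\|^2\le\frac32e^{1000\xi\gamma n}\|z_1\|^2$.*

*Proof.* Define the following functions of the state:

$$
H=\sum_{k\ge0}U^{-k}B_kU^k,\qquad J=4\sum_{k\ge0}\sqrt{2\alpha_k}\,(E_0+E_k),\qquad \hat J=\sum_{j\ge0}P^jJ .
$$

Here $\mathbb E_\pi J=0$. By (2) and (6),

$$
\|H\|\le6\xi,\qquad \|J\|\le32\tau\delta,\qquad \|\hat J\|\le96\tau^2\delta .
$$

Write $H_+=H-B$. Shifting the sums shows that

$$
U^{-1}(PH)U=H_+,\qquad P\hat J=\hat J-J.\tag{8}
$$

With $y_t=Fz_t$, set

$$
Q_t=\|z_t\|^2+2\langle z_t,H(s_t)z_t\rangle,\qquad V_t=Q_t+y_t^\top\hat J(s_t)y_t .
$$

Lemma 1(a) gives

$$
\big|V_t-\|z_t\|^2\big|\le(12\xi+384\xi^2)\|z_t\|^2\le\tfrac15\|z_t\|^2.\tag{9}
$$

Let $\mathbb E_t$ denote expectation given $s_1,\dots,s_t$, which determine $z_{t+1}$. Abbreviate $z=z_t$ and $y=y_t$, and evaluate all functions of the state at $s_t$. Put $z'=z+Bz$, so that $z_{t+1}=Uz'$ and $\|z'\|\le2\|z\|$.

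*First correction.* By (8),

$$
\mathbb E_tQ_{t+1}=\|z'\|^2+2\langle z',H_+z'\rangle
=Q_t+\|Bz\|^2+2\langle Bz,H_+z\rangle+2\langle z',H_+Bz\rangle .
$$

By (2) and (6), $\|H_+B\|\le8\tau^2\delta^2/\gamma=8\xi^2\gamma$. The last term is therefore at most $32\xi^2\gamma\|z\|^2$. For the two middle terms, Lemma 2 and $\alpha_0=2$ give

$$
\begin{aligned}
\|Bz\|^2+2\langle Bz,H_+z\rangle&\le2\sum_{k\ge0}\|B_0z\|\,\|B_kU^kz\|\\
&\le\sum_{k\ge0}\sqrt{2\alpha_k}\,(\psi_0+\psi_k)=y^\top Jy+512\,\xi\gamma\|z\|^2 .
\end{aligned}
$$

*Second correction.* Since $FB=0$, we have $y_{t+1}-y=F(U-I)z'$. Lemma 1 then gives

$$
\|y_{t+1}-y\|\le3\sqrt\delta\,\|z\|,\qquad \|y_{t+1}+y\|\le6\sqrt\delta\,\|z\|/\gamma .
$$

Using (8) and the bound on $\|\hat J\|$,

$$
\mathbb E_t\big[y_{t+1}^\top\hat J(s_{t+1})y_{t+1}\big]=y_{t+1}^\top(P\hat J)y_{t+1}\le y^\top\hat Jy-y^\top Jy+1728\,\xi^2\gamma\|z\|^2 .
$$

When we add the two estimates, the terms $y^\top Jy$ cancel. By (4) and (9),

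$$
\mathbb E_tV_{t+1}\le V_t+(512\xi+1760\xi^2)\gamma\|z\|^2\le(1+1000\xi\gamma)V_t .
$$

Iterating, and applying (9) at both ends, proves the lemma. ∎

*Proof of Theorem 1.* The initial state $z_1=R^{1/2}Ux$ satisfies $\|z_1\|^2\le\|x\|^2/\delta$. Also $4/\theta\le\gamma n\le5/\theta$, so $1000\xi\gamma n\le1/2$. Lemmas 1(a) and 3 yield

$$
\mathbb E\Big\|\frac{u_n}n\Big\|^2\le\frac{4\delta}{\gamma^2n^2}\cdot\frac32e^{1/2}\cdot\frac{\|x\|^2}\delta\le\frac{6e^{1/2}}{16}\,\theta^2\|x\|^2\le\theta^2\|x\|^2 .\qquad∎
$$

The factors $\delta$ cancel in the last display because the recursion starts from $u_0=0$. This is why the change of norm costs no logarithm.

### D. Small fluctuations

When $\rho\chi<1$, no mixing assumption is needed. We use Polyak's heavy-ball recursion [15], with $\varrho=1-\chi^{-1/2}$ and $x_{-1}=x_0=x$:

$$
x_{t+1}=x_t+\varrho^2(x_t-x_{t-1})-W_{t+1}x_t.\tag{10}
$$

**Theorem 2.** *Let $r=\rho\chi<1$. For every sequence of gossip matrices satisfying (A1) and (A2), recursion (10) preserves the average, and*

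$$
\|\tilde x_t\|\le\frac3{1-r}\Big(1-\frac{1-r}{4\sqrt\chi}\Big)^t\|\tilde x\| .
$$

(See the appendix for the proof.)

For fixed $r<1$ and $\theta$, this gives a $\theta$-averager with $O(\sqrt\chi)$ rounds.

## IV. Decentralized Learning

Averaging every gradient to high precision would cost a second factor $\log(1/\varepsilon)$. Accelerated gradient tracking avoids this. The analysis follows the idea of Li and Lin [16], who charge tracking errors to Bregman divergences. We include a proof because our averager contracts only in mean square.

Capital letters denote collections of one vector per node. Let $\mathcal M$ be a $\frac1{12}$-averager, and put $q=(2\kappa)^{-1/2}$ and $\beta=(1-q)/(1+q)$. Starting from $X_{-1}=X_0=S_{-1}=G_{-1}=0$, run

$$
\begin{aligned}
Y_k&=X_k+\beta(X_k-X_{k-1}), & G_k&=\big(\nabla f_i(Y_{k,i})\big)_{i\le m},\\
S_k&=\mathcal M(S_{k-1}+G_k-G_{k-1}), & X_{k+1}&=\mathcal M\big(Y_k-\tfrac12S_k\big).
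\end{aligned}\tag{11}
$$

**Theorem 3.** *Let $\Lambda=\|x^*\|^2+\frac1m\sum_i\|\nabla f_i(0)\|^2$. The iterates of (11) satisfy*

$$
\mathbb E\,\frac1m\sum_i\|X_{k,i}-x^*\|^2\le3\kappa\Lambda\,(1-q)^k .
$$

(See the appendix for the proof.)

An iteration uses one gradient per node and two calls to $\mathcal M$. By Theorems 1 and 2, accuracy $\varepsilon$ is reached with $O(\sqrt\kappa\log(\kappa\Lambda/\varepsilon))$ gradients per node and $O(N)$ times as many rounds.

## V. Lower Bounds

We now show that both terms in (1) are necessary, and that both are multiplied by $\sqrt\kappa$.

**Theorem 4.** *Let $\chi\ge64$, $\kappa>1$ and $r=\rho\chi\ne1$. If $r<1$, put $b=4$. Otherwise, let $b$ be the least integer $b\ge4$ with $(b-2)r\ge b-1$, so that $b=4$ whenever $r\ge3/2$.*

*There are losses on $\ell_2$ and a stationary network satisfying (A1)–(A3), all of whose graphs are connected, with the following property. For every first-order method, the output $\hat x$ of any node after $t$ rounds satisfies*

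$$
\mathbb E\|\hat x-x^*\|^2\ge\exp\Big(-4\sqrt{\tfrac b{\kappa-1}}\,\Big(1+\frac{10t}N\Big)\Big)\|x^*\|^2,\qquad x^*\ne0 .
$$

*This holds even if the method knows the whole trajectory of the chain.*

*Proof.* Place $m=2bh$ nodes on a path with Laplacian $L$, where $h$ is chosen below. Let $\mathcal V_1$ be the first $h$ nodes and $\mathcal V_2$ the last $h$. A *crossing* is a walk from one of these groups to the other that, in each round, either waits or follows a current edge. Let $M_t$ be the largest number of crossings that fit into disjoint time intervals within the first $t$ rounds.

*Losses.* We use Nesterov's chain function [17], split as in [1]. With $\sigma=1/\kappa$ and the convention $x_0=1$, let

$$
f_i(x)=\frac\sigma2\|x\|^2+\frac{1-\sigma}4\sum_{j\in\mathcal J_i}(x_j-x_{j+1})^2 .
$$

The set $\mathcal J_i$ consists of the even integers $j\ge0$ for $i\in\mathcal V_1$ and the odd ones for $i\in\mathcal V_2$. It is empty for all other nodes. These losses are $1$-smooth and $\sigma$-strongly convex.

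The optimality conditions give $x_j^*=\zeta^j$, where $\zeta\in(0,1)$ solves $(1-\zeta)^2/\zeta=4b/(\kappa-1)$. Hence

$$
\ln(1/\zeta)\le\zeta^{-1/2}-\zeta^{1/2}=2\sqrt{b/(\kappa-1)} .
$$

Coordinates become nonzero in order. Odd ones are introduced only in $\mathcal V_1$ and even ones only in $\mathcal V_2$, so each coordinate after the first requires a new crossing. All memories are therefore supported on the first $1+M_t$ coordinates. By Jensen's inequality,

$$
\mathbb E\|\hat x-x^*\|^2\ge\zeta^{2(1+\mathbb EM_t)}\|x^*\|^2 .
$$

It remains to construct a network with $\mathbb EM_t\le10t/N$.

*A fixed network.* Suppose that $N\le2\sqrt\chi$. We may take $b=4$, which only strengthens the claim. Let $h=\lfloor\sqrt\chi/8\rfloor$ and $W=L/4$. The nonzero eigenvalues $\sin^2(\pi j/2m)$ lie in $[m^{-2},1]\subseteq[1/\chi,1]$. A crossing takes at least $6h\ge3\sqrt\chi/8$ rounds, so $M_t\le10t/N$.

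*A Markovian network.* Otherwise, $r>1$ and $N\le2\tau r$. Take $h=\lceil2\tau r\rceil$. Let $\mathcal K_1$ contain all nodes except the last $2h$, and $\mathcal K_2$ all except the first $2h$. Let $\Pi_i$ be the orthogonal projector onto the zero-sum vectors supported on $\mathcal K_i$. It is the Laplacian of a uniformly weighted clique on $\mathcal K_i$.

Put $c=(b-2)/(b-1)\ge2/3$. We claim that the spectrum of $\Pi_1+\Pi_2$ on $\mathbf 1^\perp$ lies in $[c,2]$. The two cliques divide the nodes into three blocks, with sizes in the ratio $1:(b-2):1$. A zero-sum vector supported on one block has eigenvalue $1$ or $2$. On block-constant vectors the operator has trace $2$, annihilates $(1,1,1)$, and has eigenvalue $c$ at $(1,0,-1)$. The remaining eigenvalue is $2-c$, which proves the claim.

Set $p=\min\{1/2,\,1/(cr)\}$, $\omega=1/(cp\chi)$ and $\Pi_0=0$. The states $0,1,2$ have stationary probabilities $1-2p,\,p,\,p$, and state $0$ is deleted if $p=1/2$. Define

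$$
W(s)=L/8+\omega\Pi_s .
$$

In each round, the chain redraws its state from $\pi$ with probability $a=1-4^{-1/\tau}\le(\ln4)/\tau$, and otherwise stays where it is. Every graph contains the path and is thus connected. The assumptions hold for the following reasons.

- (A1): $\bar W=L/8+(\Pi_1+\Pi_2)/(c\chi)$ has its nonzero spectrum in $[1/\chi,\,1/2+3/\chi]$.
- (A2): If $p=1/2$, the deviation is $\pm\frac\omega2(\Pi_1-\Pi_2)$, of norm at most $1/(c\chi)\le\rho$. Otherwise $\omega=\rho$, and the deviation is a difference of two positive semidefinite matrices of norm at most $\omega$.
- (A3): The probability of no redraw in $\tau$ rounds is $1/4$.

If state $1$ or state $2$ is absent during a crossing, the walk must pass through $h$ consecutive nodes that have only path edges. This takes at least $h$ rounds. If both states occur, the interval of the crossing contains a redraw that lands in $\{1,2\}$. Consequently,

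$$
\mathbb EM_t\le\frac th+2pat\le\Big(\frac12+3\ln4\Big)\frac t{\tau r}\le\frac{10t}N .\qquad∎
$$

**Remark 2.** For $t\le N/20$, with probability at least $1/2$ no information has passed between $\mathcal V_1$ and $\mathcal V_2$. Each group holds a fraction $1/(2b)$ of the nodes. Thus $\Omega(N)$ rounds are needed merely to average to a sufficiently small constant error, for any protocol and any message size.

## VI. Conclusions

We determined the communication complexity of smooth strongly convex learning over Markovian networks, on both sides of the threshold $\rho\chi=1$. Below it, the mixing time is irrelevant. Above it, the time $\sqrt\chi$ needed to traverse the mean graph and the time $\tau\rho\chi$ spent waiting for rare links add rather than multiply.

Three questions remain. One is the exact behavior as $\rho\chi\to1$. Another is whether the optimal rate can be reached without knowing $\tau$ and $\rho$. Finally, the graphs in our lower bound are connected but individually poorly conditioned, and the optimal rate when each of them also has condition number $O(\chi)$ is not determined here.

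## Appendix

### Proof of Theorem 2

The average is preserved because $\mathbf 1^\top W_t=0$, so assume $x\perp\mathbf 1$. Since $1+\varrho^2-1/\chi=2\varrho$, we can write $(1+\varrho^2)I-\bar W=2\varrho\cos\Phi$, where $\Phi$ has its spectrum in $[0,\pi/2]$.

Let $T_k=\sin((k+1)\Phi)/\sin\Phi$, defined by continuity at zero. Then $\|T_k\|\le k+1$, and

$$
T_k-T_{k-1}=\cos\big((k+\tfrac12)\Phi\big)/\cos(\Phi/2)
$$

has norm at most $\sqrt2$. Variation of constants in (10) gives

$$
x_t=\varrho^t(T_t-\varrho T_{t-1})x-\sum_{k=0}^{t-1}\varrho^kT_k\,(W_{t-k}-\bar W)\,x_{t-1-k}.
$$

Put $\nu=\sqrt{(1+r)/(2\chi)}$ and $\zeta=\varrho+\nu<1$. Since $\varrho/\zeta\le e^{-\nu}$ and $\nu\ge(2\chi)^{-1/2}$, the first term has norm at most

$$
\varrho^t\big(\sqrt2+t/\sqrt\chi\big)\|x\|\le\sqrt2\,\zeta^t\|x\| .
$$

Moreover,

$$
\rho\sum_{k\ge0}(k+1)\varrho^k\zeta^{-k-1}=\frac{\rho\zeta}{\nu^2}\le\frac{2r}{1+r}.
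$$

Induction on $t$ now yields $\|x_t\|\le\sqrt2\,\frac{1+r}{1-r}\,\zeta^t\|x\|$. The theorem follows from

$$
1-\zeta=\chi^{-1/2}\Big(1-\sqrt{\tfrac{1+r}2}\Big)\ge\frac{1-r}{4\sqrt\chi}.\qquad∎
$$

### Proof of Theorem 3

For collections of vectors, use the norm $\|X\|^2=\frac1m\sum_i\|X_i\|^2$. Let $x_k,y_k,g_k$ be the network averages of $X_k,Y_k,G_k$. As $\mathcal M$ preserves averages, $S_k$ has average $g_k$, and $x_{k+1}=y_k-g_k/2$.

*The averaged iterates.* Define

$$
D_k(w)=\frac1m\sum_i\big[f_i(w)-f_i(Y_{k,i})-\langle G_{k,i},w-Y_{k,i}\rangle\big].
$$

The function $f-D_k$ is affine with gradient $g_k$. Smoothness and strong convexity give

$$
q^2\|w-y_k\|^2\le D_k(w)\le\tfrac12\big(\|w-y_k\|^2+\|\tilde Y_k\|^2\big).\tag{12}
$$

They also give $\frac1m\sum_i\|\nabla f_i(w)-G_{k,i}\|^2\le2D_k(w)$. Hence $\Delta_k=G_k-G_{k-1}$ satisfies

$$
\|\Delta_k\|^2\le4\big(D_k(x_k)+D_{k-1}(x_k)\big),\qquad k\ge1.\tag{13}
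$$

Let $v_k=x_{k-1}+(x_k-x_{k-1})/q$ and $w_k=(1-q)v_k+qy_k$. The choice of $\beta$ gives $q(v_k-y_k)=y_k-x_k$, and therefore

$$
x_{k+1}-(1-q)x_k=qv_{k+1}=qw_k-g_k/2 .
$$

It follows that

$$
\begin{aligned}
f(x_{k+1})-(1-q)f(x_k)-qf(x^*)={}&q\langle g_k,w_k-x^*\rangle-\tfrac12\|g_k\|^2\\
&+D_k(x_{k+1})-(1-q)D_k(x_k)-qD_k(x^*),
\end{aligned}
$$

and, by convexity of the squared norm,

$$
q^2\|v_{k+1}-x^*\|^2\le(1-q)q^2\|v_k-x^*\|^2+q^3\|y_k-x^*\|^2-q\langle g_k,w_k-x^*\rangle+\tfrac14\|g_k\|^2 .
$$

Add these two relations. By (12), we have $D_k(x^*)\ge q^2\|y_k-x^*\|^2$ and $\frac14\|g_k\|^2\ge2D_k(x_{k+1})-\|\tilde Y_k\|^2$. Thus $\Psi_k=f(x_k)-f(x^*)+q^2\|v_k-x^*\|^2$ obeys

$$
\Psi_{k+1}\le(1-q)\big(\Psi_k-D_k(x_k)\big)-D_k(x_{k+1})+\|\tilde Y_k\|^2.\tag{14}
$$

Fix $K\ge1$, and for a sequence $Z$ put $|Z|_K^2=\sum_{k=0}^{K-1}(1-q)^{-k}\,\mathbb E\|Z_k\|^2$. Multiply (14) by $(1-q)^{-k-1}$, take expectations and sum over $k<K$. Using (13), $1-q\ge1/4$ and $\Psi_0+\frac14\|G_0\|^2\le\Lambda$, we obtain

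$$
(1-q)^{-K}\,\mathbb E\Psi_K+\tfrac14|\Delta|_K^2\le\Lambda+4|\tilde Y|_K^2.\tag{15}
$$

*The disagreements.* Delaying a sequence by one step, with a zero inserted at the start, multiplies $|\cdot|_K$ by at most $2$. The averaging property and Minkowski's inequality therefore give

$$
|\tilde S|_K\le\tfrac1{12}\big(2|\tilde S|_K+|\Delta|_K\big),\qquad
|\tilde X|_K\le\tfrac16\big(|\tilde Y|_K+\tfrac12|\tilde S|_K\big),\qquad
|\tilde Y|_K\le4|\tilde X|_K .
$$

These imply $|\tilde Y|_K\le|\tilde S|_K\le|\Delta|_K/10$ and $|\tilde X|_K\le|\Delta|_K/40$. Substituting in (15), we get

$$
(1-q)^{-K}\,\mathbb E\Psi_K+\tfrac15|\Delta|_K^2\le\Lambda\qquad\text{for every }K .
$$

Hence $\mathbb E\Psi_k$ and $\mathbb E\|\tilde X_k\|^2$ are both at most $\Lambda(1-q)^k$. The error in the theorem equals $\|x_k-x^*\|^2+\|\tilde X_k\|^2\le2\kappa\Psi_k+\|\tilde X_k\|^2$, which completes the proof. ∎
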